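\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}

\begin{document}
\title{One convergence proof for two subgradient algorithms\\ for variable inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bello Cruz, Bouza Allende and Lucambio P\'erez introduced two subgradient algorithms for convex inequalities under a variable order. They showed, by separate arguments, that the first converges to a solution and the second to the solution nearest the starting point. We obtain both theorems from one short argument. It rests on the observation that the two sides of the projection inequality are Lyapunov functions for the two algorithms. An example shows that the continuity of the constraint function, which the original proofs also use, cannot be dropped.
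\end{abstract}

\section{Introduction}

Let $C\subseteq\RR^n$ be nonempty, closed and convex, let $F\colon\RR^n\to\RR^m$, and let $K\colon\RR^m\rightrightarrows\RR^m$ assign a closed, convex and pointed cone to each point of $\RR^m$. The variable inequalities problem is
\begin{equation}\label{prob}
\text{find } x\in C \text{ such that } -F(x)\in K(F(x)).
\end{equation}
We write $S_*$ for its set of solutions. When $K\equiv\RR^m_+$ and the components of $F$ are convex, this is a convex feasibility problem; see \cite{BB}. For variable orders and their applications, see \cite{Eich}.

For a constant cone, Robinson \cite{Rob} solved \eqref{prob} by projecting the current iterate onto the solution set of the linearized inequality. Bello Cruz and Lucambio P\'erez \cite{BL} gave a variant which adds a halfspace and projects the starting point, a device that goes back to Haugazeau \cite{Hau}. Bello Cruz, Bouza Allende and Lucambio P\'erez \cite{BBL} extended both methods to variable orders, under the names Algorithm $R$ and Algorithm $S$. Their main result \cite[Theorems 5.6 and 5.12]{BBL} is that Algorithm $R$ converges to a point of $S_*$, and Algorithm $S$ to the point of $S_*$ nearest the starting point.

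The analysis in \cite{BBL} has two branches. Algorithm $R$ is treated with the theory of Fej\'er sequences and Moreau's decomposition with respect to the varying cones. For Algorithm $S$, the set $S_*$ is shown to be closed and convex, and the iterates are confined to a ball that meets $S_*$ in a single point. The shortest alternative known to us is to verify the hypotheses of the abstract Fej\'er and Haugazeau principles; see \cite{BC}, \cite[Proposition 2.1]{ACS} and \cite[Section 4]{Com24}, and \cite{Mad} for a recent stochastic version. This route still has two branches, since each principle has its own proof, and it still takes the closedness and convexity of $S_*$ as an input.

The proof given here has one branch. A single two-sided estimate, valid for both algorithms, shows that the projections exist, that the iterates are bounded, that the steps tend to zero and that the whole sequence converges. It also identifies the limit of Algorithm $S$. We use only the projection inequality and the Bolzano--Weierstrass theorem, and the only thing we need to know about $S_*$ is that it is nonempty.

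Read for one algorithm at a time, the estimate is classical. For Algorithm $R$ it is the usual Fej\'er inequality. For Algorithm $S$ it consists of inequalities familiar from Haugazeau-type methods; see \cite{Com00}, \cite[(2.6)]{ACS} and \cite[Lemma 1.2]{BCW}. The check that the cuts contain $S_*$ and the passage to the limit in the cuts follow \cite[Lemmas 5.2 and 5.11]{BBL}, and both are carried out below. Our contribution is the common Lyapunov function that makes a second proof unnecessary, together with the example on continuity.

Section \ref{s2} recalls the projection inequality. Section \ref{s3} matches our continuity hypothesis with the one used in \cite{BBL}. The algorithms are stated in Section \ref{s4}. Section \ref{s5} contains the convergence proof and the example, and Section \ref{s6} records two by-products.

\section{Preliminaries}\label{s2}

We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $P_D(a)$ for the point of a set $D$ nearest to $a$, when there is exactly one. The map $K$ is \emph{closed} if its graph $\operatorname{gr}(K)=\{(y,v): v\in K(y)\}$ is closed. Expanding the square gives, for all $a,x,z\in\RR^n$,
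\begin{equation}\label{id}
\|z-a\|^2-\|x-a\|^2=\|z-x\|^2-2\la z-x,a-x\ra .
\end{equation}

\begin{proposition}[Projection inequality]\label{proj}
Let $D\subseteq\RR^n$ be nonempty, closed and convex, and let $p=P_D(a)$. Then
$$\|z-p\|^2\le\|z-a\|^2-\|p-a\|^2\qquad\text{for all } z\in D.$$
\end{proposition}
\begin{proof}
On $[0,1]$, the function $t\mapsto\|p+t(z-p)-a\|^2$ is smallest at $t=0$. Hence $\la z-p,a-p\ra\le0$, and \eqref{id} with $x=p$ gives the claim.
\end{proof}

\section{On $K$-convexity and Continuity}\label{s3}

Following \cite{BBL}, $F$ is \emph{$K$-convex} if
\begin{equation}\label{cvx}
tF(z)+(1-t)F(x)-F(tz+(1-t)x)\in K\big(F(tz+(1-t)x)\big)
\end{equation}
for all $x,z\in\RR^n$ and $t\in[0,1]$. A matrix $U\in\RR^{m\times n}$ is a \emph{subgradient} of $F$ at $x$, written $U\in\partial F(x)$, if
\begin{equation}\label{sub}
F(z)-F(x)-U(z-x)\in K(F(x))\qquad\text{for all } z\in\RR^n.
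\end{equation}

The convergence analysis in \cite{BBL} uses the continuity of $F$ and the existence of subgradients. It takes them from \cite[Lemma 3.2 and Theorem 3.7]{BBL}, whose hypothesis is the following.\footnote{There the cone $\mathcal K$ is required to be Daniell, which for closed convex cones in $\RR^m$ amounts to being pointed.}
\begin{itemize}
\item[(L)] For each $\bar x\in\RR^n$ there is a closed, convex and pointed cone $\mathcal K$ that contains $K(F(x))$ for all $x$ near $\bar x$.
\end{itemize}
We shall assume continuity directly, and the next proposition shows that this is the same assumption. Its last assertion is \cite[Theorem 3.7]{BBL}, whose argument we repeat for completeness. The proposition only ensures that subgradients are available. It plays no part in the analysis of the iterates.

\begin{proposition}\label{cont}
Let $F$ be $K$-convex and let $K$ be closed. Then $F$ is continuous if and only if {\rm (L)} holds. In that case $\partial F(x)\ne\emptyset$ for all $x\in\RR^n$.
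\end{proposition}
\begin{proof}
We use three textbook facts \cite{RW}. The dual $\mathcal K^*=\{\lambda:\la\lambda,v\ra\ge0\ \forall v\in\mathcal K\}$ of a closed, convex and pointed cone has nonempty interior. A real convex function on an open ball is locally Lipschitz. A locally Lipschitz map is differentiable almost everywhere (Rademacher's theorem).

Assume (L). By \eqref{cvx}, $\la\lambda,F(\cdot)\ra$ is convex on a ball around $\bar x$ for every $\lambda\in\mathcal K^*$. As $\mathcal K^*$ contains a basis of $\RR^m$, the map $F$ is locally Lipschitz.

Conversely, let $F$ be continuous. Scaling an interior point of $K(F(\bar x))^*$, choose $\lambda$ with $\la\lambda,v\ra>1$ for all unit vectors $v\in K(F(\bar x))$. Then (L) holds with $\mathcal K=\{v:\|v\|\le\la\lambda,v\ra\}$. Otherwise there would be $x^j\to\bar x$ and unit vectors $v^j\in K(F(x^j))$ with $\la\lambda,v^j\ra<1$. A cluster point of $(v^j)$ would lie in $K(F(\bar x))$, contrary to the choice of $\lambda$.

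Finally, if $F$ is differentiable at $x$, divide \eqref{cvx} by $t$ and let $t\downarrow0$. Since $K$ is closed, $\nabla F(x)\in\partial F(x)$. Since $F$ is locally Lipschitz, an arbitrary $x$ is a limit of points of differentiability $x^j$ with $(\nabla F(x^j))$ bounded. Passing to the limit in \eqref{sub}, every cluster point of $(\nabla F(x^j))$ belongs to $\partial F(x)$.
\end{proof}

\section{The Algorithms}\label{s4}

We work under the hypotheses below. The first four are those listed in \cite[Section 4]{BBL}, and the fifth collects the two further conditions used in \cite[Section 5]{BBL}.

\medskip
\noindent{\bf Assumptions}
\begin{itemize}
\item[(A1)] $\partial F$ is locally bounded.
\item[(A2)] $F$ satisfies \eqref{cvx}.
\item[(A3)] $\operatorname{gr}(K)$ is closed.
\item[(A4)] $K(F(z))\subseteq K(F(x))$ whenever $z\in S_*$ and $x\in C$.
\item[(A5)] $S_*\neq\emptyset$ and $F$ is continuous.
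\end{itemize}

Fix a starting point $x^0\in C$ and consider the closed convex sets
\begin{align*}
H(x,U)&=\{z\in\RR^n: -F(x)-U(z-x)\in K(F(x))\},\\
W(x)&=\{z\in\RR^n:\la z-x,x^0-x\ra\le0\}.
\end{align*}
At iteration $k$, each algorithm picks any $U^k\in\partial F(x^k)$ and computes
\begin{align*}
\text{\bf Algorithm $R$:}\qquad x^{k+1}&=P_{C\cap H(x^k,U^k)}(x^k),\\
\text{\bf Algorithm $S$:}\qquad x^{k+1}&=P_{C\cap H(x^k,U^k)\cap W(x^k)}(x^0).
\end{align*}
It stops if $x^{k+1}=x^k$. A run that stops can be continued forever by reusing $U^k$, and it then stays at $x^k$. So we may regard every run as infinite, and whatever we prove about the limit applies to the last iterate of a run that stops.

\section{Convergence Analysis}\label{s5}

\subsection{A Common Estimate}

Let $a^k$ be the point that is projected at iteration $k$, so that $a^k=x^k$ in Algorithm $R$ and $a^k=x^0$ in Algorithm $S$. Define
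\begin{equation}\label{E}
E_k(z)=\|z-a^k\|^2-\|x^k-a^k\|^2=\|z-x^k\|^2-2\la z-x^k,a^k-x^k\ra ,
\end{equation}
the second equality being \eqref{id}. The condition $\|z-x^k\|^2\le E_k(z)$ always holds in Algorithm $R$, and it says that $z\in W(x^k)$ in Algorithm $S$. Both algorithms therefore read
$$x^{k+1}=P_{D_k}(a^k),\qquad D_k=\big\{z\in C\cap H(x^k,U^k):\ \|z-x^k\|^2\le E_k(z)\big\}.$$

\begin{lemma}\label{key}
If $z\in D_k$, then $x^{k+1}$ exists and
\begin{equation}\label{chain}
\|z-x^{k+1}\|^2\ \le\ E_{k+1}(z)\ \le\ E_k(z)-\|x^{k+1}-x^k\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The set $D_k$ is nonempty, closed and convex, so $x^{k+1}$ exists, and Proposition \ref{proj} gives
$$\|z-x^{k+1}\|^2\le\|z-a^k\|^2-\|x^{k+1}-a^k\|^2 .$$
Now $E_{k+1}(z)$ is the left side in Algorithm $R$ and the right side in Algorithm $S$. In either case it lies between them. The right side equals $E_k(z)-E_k(x^{k+1})$, and $E_k(x^{k+1})\ge\|x^{k+1}-x^k\|^2$ because $x^{k+1}\in D_k$.
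\end{proof}

\subsection{Convergence of Algorithms $R$ and $S$}

\begin{theorem}\label{main}
Under {\rm (A1)--(A5)}, Algorithms $R$ and $S$ are well defined, and every sequence $(x^k)_{k\in\NN}$ generated by either of them converges to a point $\bar x\in S_*$. For Algorithm $S$, $\bar x=P_{S_*}(x^0)$.
\end{theorem}
\begin{proof}
Let $z\in S_*$. For any $x\in C$ and $U\in\partial F(x)$, we have $-F(z)\in K(F(z))\subseteq K(F(x))$ by (A4), and adding this to \eqref{sub} gives $z\in H(x,U)$. Since $E_0(z)=\|z-x^0\|^2$, it follows that $z\in D_0$. If $z\in D_k$, then $x^{k+1}\in C$ exists, and the first inequality in \eqref{chain} gives $z\in D_{k+1}$. So all the projections exist, and \eqref{chain} holds for all $k$ and all $z\in S_*$.

Summing \eqref{chain}, we get
$$\|z-x^k\|^2+\sum_{j<k}\|x^{j+1}-x^j\|^2\le\|z-x^0\|^2 .$$
Hence $x^{k+1}-x^k\to0$, and some subsequence of $(x^k)$ converges to a point $\bar x\in C$. Since $x^{k+1}\in H(x^k,U^k)$,
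$$\big(F(x^k),\,-F(x^k)-U^k(x^{k+1}-x^k)\big)\in\operatorname{gr}(K).$$
Along the subsequence these pairs tend to $(F(\bar x),-F(\bar x))$, by (A1) and the continuity of $F$. By (A3), $\bar x\in S_*$.

We may therefore take $z=\bar x$ in \eqref{chain}. The sequence $(E_k(\bar x))$ is nonincreasing, and by \eqref{E} it tends to $0$ along the subsequence, since $(a^k-x^k)$ is bounded. Thus $\|\bar x-x^k\|^2\le E_k(\bar x)\to0$ for the whole sequence.

For Algorithm $S$ and any $z\in S_*$, letting $k\to\infty$ in $\|z-x^k\|^2\le E_k(z)$ gives
\begin{equation}\label{near}
\|z-\bar x\|^2\le\|z-x^0\|^2-\|\bar x-x^0\|^2 .
\end{equation}
So every solution other than $\bar x$ is strictly farther from $x^0$.
\end{proof}

\subsection{The Role of Continuity}

Continuity is not among the assumptions (A1)--(A4) listed in \cite{BBL}. The following example shows that it must be added to them, since without it both convergence statements are false.

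\begin{example}
Let $C=\RR$ and $F(x)=(x^2-2x,\ x+h(x))$, where $h(x)=0$ for $x\le2$ and $h(x)=1$ for $x>2$. Consider the closed, convex and pointed cones
$$K_1=\{(u,v):0\le v\le u\},\qquad K_2=\RR^2_+,\qquad K_3=\{(u,v):u\ge0,\ v\le u\}.$$
Put $K(y)=K_2$ if $1\le y_2\le2$, $K(y)=K_3$ if $y_2\ge3$, and $K(y)=K_1$ otherwise. Since $K_1=K_2\cap K_3$, the graph of $K$ is a union of three closed sets, and (A3) holds. The cone $K(F(x))$ is $K_1$ for $x<1$, $K_2$ for $1\le x\le2$, and $K_3$ for $x>2$.

\emph{Subgradients.} For $U=(2x-2-p,\ 1-q)^T$, the vector in \eqref{sub} is
$$\big((z-x)^2+p(z-x),\ \ h(z)-h(x)+q(z-x)\big).$$
Let $p=q=0$. The second coordinate is then $1$ if $x\le2<z$, it is $-1$ if $z\le2<x$, and it is $0$ otherwise. Moreover, $(z-x)^2>1$ if $x<1$ and $z>2$. So \eqref{sub} holds in every case.

Conversely, \eqref{sub} forces $p=0$, because the first coordinate must be nonnegative for all $z$. It then forces $q=0$: for $x\le2$ the second coordinate must be nonnegative for all $z$, and for $x>2$ we need $q(z-x)\le(z-x)^2$ for $z$ near $x$. Hence $\partial F(x)=\{(2x-2,1)^T\}$ for all $x$, which gives (A1). It also gives (A2), since \eqref{cvx} is a convex combination of two instances of \eqref{sub} at the point $tz+(1-t)x$.

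\emph{Solutions.} If $-F(x)\in K(F(x))$, the first coordinate gives $0\le x\le2$, and the second then gives $x=0$. So $S_*=\{0\}$, and (A4) holds because $K(F(0))=K_1$.

\emph{Iterates.} For $x>2$ and $U=(2x-2,1)^T$,
$$H(x,U)=\big\{z: x^2-(2x-2)z\ge\max\{0,-z-1\}\big\}.$$
The largest element of this set is $N(x)=x^2/(2x-2)$, and
$$0<N(x)-2=\frac{(x-2)^2}{2x-2}<\frac{x-2}{2}.$$
Start from $x^0=3$. If $2<x^k\le3$, then $H(x^k,U^k)\subseteq(-\infty,x^k]\subseteq W(x^k)$, so both algorithms give $x^{k+1}=N(x^k)\in(2,x^k)$. Both therefore converge to $2$, which is not a solution. \qed
\end{example}

\section{Final Remarks}\label{s6}

The geometric facts on which \cite{BBL} bases the analysis of Algorithm $S$ now come out as consequences. By \eqref{near} and \eqref{id}, $S_*\subseteq W(\bar x)$, and $W(\bar x)$ excludes $x^0$ unless $x^0\in S_*$. As $x^0\in C$ is arbitrary, $S_*$ is the intersection of $C$ with a family of closed halfspaces, so it is closed and convex. Also, the inclusion $\bar x\in W(x^k)$ says exactly that $x^k$ lies in the closed ball with diameter $[x^0,\bar x]$.

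The same proof covers a family of methods lying between the two algorithms. Put $a^0=x^0$, define $E_k$ and $D_k$ as in Section \ref{s5}, and iterate
$$x^{k+1}=P_{D_k}(a^k),\qquad a^{k+1}=(1-t_k)a^k+t_kx^{k+1},$$
with arbitrary $t_k\in[0,1]$. The choice $t_k\equiv1$ is Algorithm $R$, the choice $t_k\equiv0$ is Algorithm $S$, and $t_k\in\{0,1\}$ is Algorithm $S$ with arbitrary restarts. By \eqref{E}, $E_{k+1}(z)$ is affine in $a^{k+1}$, so it still lies between the two sides of the projection inequality, and Lemma \ref{key} holds. The points $a^k$ stay in the convex hull of the iterates, so they are bounded whenever the iterates are. The first three paragraphs of the proof of Theorem \ref{main} then apply without change, and every such method converges to a point of $S_*$.

\end{document}
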